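# A strict hierarchy of coefficient bounds for 0–1 cutting plane proofs

Claude

*Autonomous unpublished manuscript*

We show that raising the bound on the coefficients of a cutting plane proof by one can shorten the proof exponentially. For every fixed $k\ge1$ we construct infeasible sets of $O(N)$ clauses in $N$ variables that are refuted by $O(N^2)$ rank one cuts with coefficients at most $k+1$ in absolute value, but need $2^{\Omega(N)}$ steps with coefficients at most $k$. The lower bound allows split cuts from any number of premises and all valid 0–1 inferences from two premises, provided that the results obey the coefficient bound. In particular, cardinality constraints are exponentially weaker than inequalities with coefficients in $\{0,\pm1,\pm2\}$. A separation of $2^{N^{\Omega(1)}}$ persists when $k$ is a sufficiently small power of $N$. The lower bound also holds for Tseitin's parity formulas on suitable multigraphs of bounded degree.

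**Keywords:** Cutting planes; cardinality constraints; proof complexity.

## 1. Introduction

Hooker [16] extended resolution from logical clauses to linear inequalities in 0–1 variables. His completeness theorem holds inside any "monotone" class of inequalities: the consequences that lie in such a class can be obtained without generating anything outside it. The inequalities whose coefficients are at most $k$ in absolute value form a monotone class, which we call $C_k$. Thus $C_1$ consists of the extended clauses, or cardinality constraints, and the last special case worked out in [16] lies in $C_2$.

Completeness says nothing about the cost of staying inside a class. One would like to know whether some small class is already as efficient as the larger ones, at least when the problem is given by ordinary clauses. We show that each class $C_k$ is exponentially less efficient than the next. For every fixed $k$ there are sets of $O(N)$ clauses in $N$ variables that have refutations of length $O(N^2)$ in $C_{k+1}$ and require length $2^{\Omega(N)}$ in $C_k$. The order of the exponent is optimal, since resolution needs only $2^{O(N)}$ steps.

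The short refutation uses rank one cuts from two inequalities at a time. The lower bound permits much more, namely arbitrary split cuts from all earlier inequalities and arbitrary valid inferences from two of them. The coefficient bound applies to the inequalities that are derived, and not to multipliers or right-hand sides. The losses are polynomial in $k$, so that $k$ may grow as a small power of $N$.

Cutting plane proofs were introduced as a proof system in [8]. Galesi, Pudlák and Thapen [13] studied constant coefficient bounds. They showed that coefficients of size two already give an exponential gain over resolution, and that constant coefficients can force a proof to use more memory. Lauria and Thapen [17] showed that valid inferences with very small coefficients can be simulated by syntactic proofs with larger ones. De Rezende et al. [10] separated polynomial from unbounded coefficients when length and memory are limited together. We have found no published superpolynomial separation in length between two constant bounds. The usual lower bound methods, interpolation [5,11,19] and lifting [14], do not give one, because their bounds hold for all polynomially bounded coefficients at once. Our result does not decide the question of Buss and Clote [7], whether polynomially bounded coefficients are as good as arbitrary ones.

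A second consequence concerns Tseitin's parity formulas. These were long expected to be hard for cutting planes, until Dadush and Tiwari [9] found refutations of quasipolynomial length (see also [12]). We show that the expectation is correct, on suitable multigraphs, when the coefficients are bounded by a constant or by a small power of $N$.

Our clauses assert that a network has a source but no sink. Each unit of flow is encoded by variables whose largest weight is $2k+1$. The main step of the lower bound is a convexity argument. It shows that after a random restriction, the nontrivial inequalities in a short proof are all nearly symmetric with respect to one partition of the variables into a few types. Such inequalities cannot follow the flow.

Several ingredients are borrowed. Random restrictions are used as in [2], and routing a smaller copy of a formula inside itself is familiar from [15]. The families of partial assignments come from the theory of resolution width [1,3], and the use of fractional points to survive a cut comes from rank lower bounds [6]. Measuring objects against one another, rather than by their own width, has an analog in Sokolov's work on $\pm1$ variables [20].

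Section 2 gives definitions, and section 3 constructs the clauses. Section 4 contains the short refutation. Section 5 proves the restriction lemma, and section 6 the main result. The last two sections treat special cases.

## 2. Preliminaries

A *line* is an affine function $g(x)=cx+c_0$ with $c$ and $c_0$ integral. It stands for the inequality $g(x)\ge0$, and it belongs to $C_k$ if $|c_j|\le k$ for all $j\ge 1$. A *literal* is $x_j$ or $1-x_j$. Regarded as lines, the literals are the *bounds*. A clause is written as the sum of its literals minus one.

If a nonnegative combination of lines and bounds has integer coefficients, then rounding its constant term down gives a *rank one cut*. A set of lines *dominates* $g$ if $g\ge0$ at every 0–1 point that satisfies the set.

A *$C_k$-refutation* of a set $S$ of clauses in $N$ variables is a sequence of lines in $C_k$, ending with the constant $-1$, in which every line $g$ is justified in one of three ways.

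* **(R1)** It belongs to $S$.
* **(R2)** There is an integer vector $\pi$ such that $g(p)\ge0$ for every $p\in[0,1]^N$ that satisfies all earlier lines and for which $\pi p$ is an integer.
* **(R3)** It is dominated by at most two earlier lines.

The *length* is the number of lines. Rule (R2) includes every split cut. Taking $\pi=c$ shows that it includes every rank one cut, and hence the resolvents and diagonal sums of [16].

A refutation is *elementary* if each line belongs to $S$ or is a rank one cut from the bounds and at most two earlier lines. Such a cut is justified by (R2) and also by (R3).

We use two standard facts. First, there is a constant $h>0$ such that for every large even $n$ there is a 3-regular graph on $n$ vertices in which every vertex set $U$ has at least $h\min(|U|,n-|U|)$ boundary edges [4]. Second, suppose that a function $Z$ of independent random variables changes by at most $b_i$ when the $i$th variable is changed. Then for $\eta>0$,

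$$\Pr[Z\ge \mathbb EZ+\eta]\le\exp\Big(-2\eta^2\Big/\sum_i b_i^2\Big),\tag{1}$$

and the same bound holds for the lower tail [18].

## 3. Weighted flows

Fix $k\ge1$ and let $W=2k+1$. A *cell* consists of $d=6\lfloor\log_2k\rfloor+7$ variables with weights $w_1,\dots,w_d$. For each power of two not exceeding $k$, there are six *light* variables of that weight. There is also one *heavy* variable of weight $W$. We number them so that $w_1=1$ and $w_d=W$.

The total weight is odd, say $2t+1$. The *value* of a vector $y\in\{0,1\}^d$ is $wy-t$, and $X_z$ is the set of vectors of value $z$. Complementing all variables exchanges $X_0$ and $X_1$. For instance, when $k=1$ the value is

$$y_1+y_2+y_3+y_4+y_5+y_6+3y_7-4 .$$

For each $j\ge2$ choose a set $\Gamma_j$ of other variables with total weight $w_j$, as follows.

* If $w_j=1$, let $\Gamma_j=\{1\}$.
* If $1<w_j\le k$, take two variables of weight $w_j/2$.
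* If $j=d$, take variable 1 and two further variables of weight $2^i$ for each $2^i$ in the binary expansion of $k$.

Let $\tau_j=\mathbf e_j-\sum_{i\in\Gamma_j}\mathbf e_i$, where the $\mathbf e_i$ are unit vectors. For a real vector $c$ put $\Delta(c)=\max_j|c\tau_j|$. We write $s$ for the vector of halves in any dimension.

**LEMMA 1**

(a) For each $j\ge2$ there is a vector $y^j$ such that $y^j$ and $y^j+\tau_j$ both lie in $X_0$.

(b) The point $s-\mathbf e_1/2$ lies in the convex hull of $X_0$, and $s+\mathbf e_1/2$ lies in that of $X_1$.

(c) For all real $c$ and all $j$, we have $|c_j-w_jc_1|\le(2w_j-1)\Delta(c)$.

*Proof*

Delete at most three light variables of each weight, and possibly the heavy variable. When the remaining weights are listed in increasing order, each is at most one more than the sum of its predecessors. Their subset sums therefore include every integer from zero to their total.

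For (a), delete the support of $\tau_j$. The remaining total is $2(t-w_j)+1$, so some subset has weight $t-w_j$. Let $y^j$ be the indicator vector of this subset together with $\Gamma_j$.

For (b), delete variable 1 and split the rest into two sets of weight $t$. Their indicator vectors lie in $X_0$ and have average $s-\mathbf e_1/2$. Complementing gives the other assertion.

Part (c) is clear when $w_j=1$. Otherwise $\Gamma_j$ consists of at least two variables of smaller weight. By induction on the weight,

$$|c_j-w_jc_1|\le\Delta(c)+\sum_{i\in\Gamma_j}(2w_i-1)\Delta(c)\le(2w_j-1)\Delta(c).\qquad\square$$

A *bundle* consists of five cells. For $z\in\{0,1\}$, let $Y_z$ be the set of assignments to a bundle in which $2+z$ cells lie in $X_1$ and the others in $X_0$. The next lemma says that small coefficients cannot separate either set from the center of the cube.

**LEMMA 2**

Let $c$ be a nonzero integer vector on a bundle, with all entries at most $2k$ in absolute value. For each $z\in\{0,1\}$ there is a $y\in Y_z$ with $c(y-s)\le-1/2$.

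*Proof*

First consider a single cell on which $c$ is nonzero, and write $\Delta=\Delta(c)$. Lemma 1(c) gives $W|c_1|\le2k+(2W-1)\Delta$. Hence $|c_1|<1+2\Delta$, and by integrality $|c_1|\le2\Delta$. If $\Delta$ were zero, then $c_1=0$, and lemma 1(c) would give $c=0$. So $\Delta\ge1$.

Let $\eta_z$ be the minimum of $c(y-s)$ over $X_z$. By lemma 1(b), $\eta_z\le|c_1|/2\le\Delta$. By complementation, $-\eta_1$ is the maximum of $c(y-s)$ over $X_0$, so lemma 1(a) gives $\eta_0+\eta_1\le-\Delta$. Therefore $2\eta_0+2\eta_1+\eta_z<0$.

Now choose uniformly at random which $2+z$ cells of the bundle have value 1, and minimize in each cell. A cell on which $c$ is nonzero has expected contribution $(2\eta_0+2\eta_1+\eta_z)/5<0$, and the other cells contribute zero. Thus $c(y-s)<0$ for some $y\in Y_z$. This number is a multiple of $1/2$. □

We next construct the network. Put $B=kd$ and $\zeta=1/(4W)$. Let $m=2^r$ be the least power of two with $r\ge1$ for which

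$$m^{1/4}\ge 8B^2/\zeta^2\qquad\text{and}\qquad 80dr\,(500kd^3W^3+3)<h\sqrt m/3 .\tag{2}$$

Since $d\le7k$, we have $m\le(2k)^{O(1)}$.

Take a 3-regular graph as in section 2, with $n\ge m^2$ vertices. Replace each edge by two opposite arcs to obtain a digraph $G$, and fix a vertex $v_0$.

Each vertex $v$ of $G$ is replaced by $m$ *nodes* $(v,a)$, where $a\in\{0,1\}^r$. Each arc $(v,v')$ is replaced by a butterfly network with layers $0,\dots,r$, each a copy of $\{0,1\}^r$. Layer 0 consists of the nodes of $v$, layer $r$ consists of the nodes of $v'$, and the other layers are new nodes. A directed *link* joins $a$ in layer $i-1$ to $a'$ in layer $i$ whenever they agree outside position $i$. There is exactly one directed path in the butterfly from any node of layer 0 to any node of layer $r$.

Every link carries a bundle of its own variables. There are $6nmr$ links, $Q=30nmr$ cells and $N=Qd$ variables. At most 12 links meet any node.

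For a node $\nu$, define the affine function

$$E_\nu(x)=(\text{total value of the cells leaving }\nu)-(\text{total value of the cells entering }\nu)-b_\nu ,$$

where $b_\nu=1$ at the node $(v_0,0)$ and $b_\nu=0$ elsewhere. The *constraint of $\nu$* says that every cell at $\nu$ has value 0 or 1 and that $E_\nu=0$.

Let $S=S(k,n)$ consist of all clauses that involve only the variables at one node and are implied by the constraint of that node. Each clause has at most $60d$ literals, and $|S|\le(2k)^{O(1)}n$. The set is infeasible, because $\sum_\nu E_\nu$ is identically $-1$.

A *route* selects one node $(v,a_v)$ for each vertex $v$, with $a_{v_0}=0$. For every arc, the links on the path between its two selected nodes are called *live*. The live links form a subdivision of $G$, and they carry $Q/(2m)$ cells.

A *$v$-flow* is a 0–1 labeling of the arcs of $G$ that sends one unit from $v_0$ to $v$. That is, its net outflow at each vertex $v'$ is $[v'=v_0]-[v'=v]$, where a bracket is 1 if its condition holds and 0 otherwise.

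Fix a route, and let $\alpha$ assign 0 or 1 to some live links. Let $U(\alpha)$ be the set of vertices $v$ for which some $v$-flow agrees with $\alpha$, each link being compared with its arc. Call $\alpha$ *good* if $|U(\alpha)|\ge n/3$.

**LEMMA 3**

(a) The empty assignment is good, and so is any restriction of a good assignment.

(b) A good assignment to fewer than $hn/3$ links has a good extension to any one additional live link.

(c) Suppose that $\alpha$ is good and assigns all live links at a node $\nu$. If each such link $e$ receives a vector in $Y_{\alpha(e)}$, and all other cells at $\nu$ lie in $X_0$, then the constraint of $\nu$ holds.

*Proof*

Part (a) holds because $G$ is strongly connected and restriction can only enlarge $U(\alpha)$.

For (b), write $U=U(\alpha)$ and fix a $v$-flow $\varphi$ that agrees with $\alpha$. Call an arc *open* if $\alpha$ assigns none of its links. Form the residual digraph in which an open arc points forward if it carries 0 and backward if it carries 1.

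Then $U$ is exactly the set of vertices reachable from $v$ in this digraph. Indeed, complementing $\varphi$ along a residual path from $v$ to $v'$ gives a $v'$-flow. Conversely, if a $v'$-flow agrees with $\alpha$, its difference from $\varphi$ is a unit flow from $v$ to $v'$ in the residual digraph.

It follows that open arcs leaving $U$ carry 1 and open arcs entering $U$ carry 0. The net outflow of $\varphi$ from $U$ is at most zero, since $v\in U$. So the number of arcs leaving $U$ is at most the number of arcs that are not open, which is less than $hn/3$. By expansion and $|U|\ge n/3$, we obtain $|U|>2n/3$. Since $U$ is the union of the corresponding sets for the two extensions, one extension is good.

For (c), choose $v\in U(\alpha)$ with $\nu\ne(v,a_v)$. The corresponding flow shows that the net outflow of $\alpha$ at $\nu$ is $b_\nu$. A live link $e$ has total value $2+\alpha(e)$. The constants 2 cancel, because equally many live links enter and leave $\nu$. □

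## 4. A short refutation

We would like to add the equations $E_\nu=0$ one at a time. The partial sums have heavy coefficients 0 and $\pm(2k+1)$, which are too large. We therefore start from an offset, so that the coefficient of a heavy literal moves between $-k$ and $k+1$. A pass through the network then improves the offset inequality by one, and we repeat the pass.

**LEMMA 4**

The set $S$ has an elementary $C_{k+1}$-refutation of length $(2k)^{O(1)}n^2$.

*Proof*

Order the nodes $\nu_1,\dots,\nu_q$. The *heavy literal* of a cell is its heavy variable if the tail of its link precedes the head, and the complement of that variable otherwise. This literal has coefficient $W$ in the function $E_\nu$ of the earlier endpoint, and $-W$ in that of the later endpoint.

Let $P$ be $-k$ times the sum of all heavy literals, and put

$$F_i=P+E_{\nu_1}+\dots+E_{\nu_i}.$$

If exactly one endpoint of a cell is among the first $i$ nodes, then in $F_i$ its heavy literal has coefficient $k+1$ and its light variables have coefficients of absolute value at most $k$. Otherwise these coefficients are $-k$ and 0. So $F_i\in C_{k+1}$. Also $F_0=P$ and $F_q=P-1$.

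It suffices to derive $F_i+\beta$ from $F_{i-1}+\beta$ in $(2k)^{O(1)}$ steps, for any integer $\beta$. For the bounds give $P+kQ$, and $kQ+1$ passes then give $P-1$. Adding bounds to $P-1$ gives $-1$.

Write $\nu=\nu_i$, $F=F_{i-1}+\beta$ and $F'=F+E_\nu$. Let $H$ be the set of heavy literals of cells whose earlier endpoint is $\nu$, so that $|H|\le60$. Call the other variables at $\nu$ *loose*. Their coefficients in $F'$ are at most $k$ in absolute value.

Let $J=60(t+1)+1$, which bounds $|E_\nu|$ on the cube. We derive all the lines

$$L=F'+j+\sum_{\ell\in H}a_\ell(1-\ell),\qquad 0\le j\le J,\quad 0\le a_\ell\le W,\tag{3}$$

with $j$ and the $a_\ell$ integers, by downward induction on $j+\sum a_\ell$. They all lie in $C_{k+1}$, and the last one is $F'$.

If $j=J$, then $L-F$ is nonnegative on the cube, so $L$ is obtained by adding bounds to $F$. Suppose $j<J$. We already have $L+1$, and we have $L+1-\ell$ whenever $a_\ell<W$.

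For an assignment $y$ to the loose variables, let $\rho_y$ be the sum of the loose literals that are false under $y$. The assignment has at most one extension that satisfies the constraint of $\nu$, because changing a heavy variable changes a value by $W\ge3$. We derive $L+\rho_y$ in three cases.

(i) There is no extension. Then $\rho_y-1$ is a clause of $S$, and we add it to $L+1$.

(ii) The extension has $\ell=1$ for some $\ell\in H$ with $a_\ell<W$. Then $\rho_y+\ell-1$ is a clause of $S$, and we add it to $L+1-\ell$.

(iii) The extension has $\ell=0$ whenever $a_\ell<W$. The coefficient of $\ell$ in $L-F$ is $W-a_\ell\ge0$. So the extension minimizes $L-F$ among the points that agree with $y$. The minimum is nonnegative, since $E_\nu$ vanishes at the extension. The loose coefficients of $L-F$ are at most $W$ in absolute value, and hence $L-F+W\rho_y$ is nonnegative on the whole cube. Thus $L+W\rho_y$ is a combination of $F$ and bounds. Now

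$$\frac1W(L+W\rho_y)+\Big(1-\frac1W\Big)(L+1)=L+\rho_y+1-\frac1W ,$$

and rounding gives $L+\rho_y$ as a rank one cut from $F$ and $L+1$.

Finally we eliminate the loose variables one at a time, as in resolution. The average of $L+\rho+x$ and $L+\rho+1-x$ rounds to $L+\rho$. This yields $L$.

Throughout, a loose coefficient differs by at most one from its value in $F'$, so every line is in $C_{k+1}$. The number of lines used to obtain $F'$ is $O\big(J(W+1)^{60}2^{60d}\big)=(2k)^{O(1)}$. □

## 5. Aligned lines and restrictions

We turn to $C_k$-refutations. Put

$$\delta=m^{-1/2},\qquad \theta=BQ/m,\qquad \omega=80\,\delta drn .$$

Consider the $M=Q(d-1)$ pairs consisting of a cell and an index $j\in\{2,\dots,d\}$. For a line $g\in C_k$, define $\hat g\in\mathbb Z^M$ as follows. Its entry at a pair is $c\tau_j$, where $c$ is the coefficient vector of $g$ on the cell. All entries are at most $B$ in absolute value.

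Say that $g$ is *aligned* with $f$ if, for some real $\lambda$, we have $|\hat g_i-\lambda\hat f_i|<\zeta$ for all but at most $5\delta M$ indices $i$.

Each $u\in[-1,1]^M$ defines a random assignment in which every cell lies in $X_0$. Independently in each cell, choose $j\in\{2,\dots,d\}$ uniformly, and let $i$ be the resulting pair. Give the cell the vector $y^j+\tau_j$ with probability $(1-u_i)/2$, and $y^j$ otherwise. The expectation of a line is

$$\mathbb E_u\,g=\mathbb E_0\,g-\frac{\hat g u}{2(d-1)} .\tag{4}$$

We associate with $g$ a point $u^g$ that makes this expectation small subject to $\|u\|^2\le\delta M$, in the Euclidean norm.

* If $\hat g$ has at most $\delta M$ nonzero entries, put $\mu_g=0$ and $u^g_i=\operatorname{sgn}\hat g_i$.
* Otherwise let $u_i^g$ be the point of $[-1,1]$ nearest to $\hat g_i/\mu_g$, where $\mu_g>0$ is chosen, by continuity, so that $\|u^g\|^2=\delta M$.

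In both cases $\mu_g\le B/\sqrt\delta$, and $u^g_i$ maximizes

$$\phi_i(\xi)=\hat g_i\xi-\mu_g\xi^2/2$$

over $[-1,1]$. Define $\operatorname{val}(g)=\mathbb E_{u^g}\,g$.

**LEMMA 5**

If $f,g\in C_k$ and $g$ is not aligned with $f$, then $\mathbb E_{u^f}\,g\ge\operatorname{val}(g)+2\theta$.

*Proof*

Let $I=\{i:|u^f_i|\le1/2\}$. At most $4\delta M$ indices lie outside $I$. On $I$ the vector $u^f$ is a fixed multiple of $\hat f$, so $\mu_gu^f_i=\lambda\hat f_i$ for some $\lambda$ and all $i\in I$. Since $g$ is not aligned with $f$, more than $\delta M$ indices $i\in I$ satisfy

$$|\phi_i'(u^f_i)|=|\hat g_i-\mu_gu_i^f|\ge\zeta .$$

For such an index, move from $u_i^f$ a distance $\epsilon=\zeta\sqrt\delta/B\le1/2$ in the direction in which $\phi_i$ increases. The new point is in $[-1,1]$, and $\phi_i$ increases by at least

$$\zeta\epsilon-\mu_g\epsilon^2/2\ge\zeta^2\sqrt\delta/(2B).$$

For every other index we have $\phi_i(u^g_i)\ge\phi_i(u^f_i)$. Also $\mu_g(\|u^g\|^2-\|u^f\|^2)\ge0$. Therefore

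$$\hat g(u^g-u^f)\ \ge\ \sum_i\big(\phi_i(u^g_i)-\phi_i(u^f_i)\big)\ \ge\ \frac{\zeta^2\delta^{3/2}M}{2B}.$$

By (4), the difference of the two expectations is at least $\zeta^2\delta^{3/2}Q/(4B)$. By (2), this is at least $2\theta$. □

**LEMMA 6**

Suppose that $S$ has a $C_k$-refutation of length at most $2^{n/(20m)}$. Then one can choose a route, a vector of $X_0$ for each cell that is not on a live link, a partition of the variables into at most $dW^3$ *types*, and a line $f$ of the refutation, so that the following hold. Here $\Omega$ is the set of points of $[0,1]^N$ that agree with the chosen vectors.

(a) The line $f$ is negative on $\Omega$.

(b) Each line $g$ up to and including $f$ is either *trivial*, meaning that $g\ge0$ on $\Omega$, or *regular*. The latter means that there is a set $A_g$ of at most $\omega$ live links such that, on the other live links, the coefficient of a variable in $g$ depends only on its type.

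*Proof*

Let $f$ be the first line with $\operatorname{val}(f)<-\theta$. If there is none, let $f$ be the final line $-1$. In either case every earlier line $g$ has $\operatorname{val}(g)\ge-\theta$.

Consider the variable in position $j$ of a cell on which $f$ has coefficient vector $a$. Its type is defined to be $(j,a_1,a_j,a_d)$. There are at most $dW^3$ types. The line $f$ is regular for any route, with $A_f$ empty.

Suppose that $g$ is aligned with $f$, with multiplier $\lambda$. Call a link *exceptional* for $g$ if it carries a pair $i$ with $|\hat g_i-\lambda\hat f_i|\ge\zeta$. There are at most $5\delta M\le150\,\delta dnmr$ such links.

On a cell of any other link, let $c$ and $a$ be the coefficient vectors of $g$ and $f$. Then $\Delta(c-\lambda a)<\zeta$, and lemma 1(c) gives, for all $j$,

$$\big|(c_j-w_jc_1)-\lambda(a_j-w_ja_1)\big|<2W\zeta=1/2 .$$

So $\lambda$ and the type of variable $j$ determine the two integers $c_j-w_jc_1$ and $c_d-Wc_1$. Since $|c_d|\le k$ and $W=2k+1$, the second integer determines $c_d$ and $c_1$. The first then determines $c_j$. Thus, outside the exceptional links, the coefficients of $g$ depend only on type. This is the step that fails in $C_{k+1}$.

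Now draw a point $x$ from the distribution defined by $u^f$, and use it for the cells that are not on live links. Draw the route by choosing the $a_v$, $v\ne v_0$, independently and uniformly. A single cell can change a line by at most $B$. Hence the value of a line anywhere on $\Omega$ differs from its value at $x$ by at most $BQ/(2m)=\theta/2$. By (1), a deviation of $\theta/2$ from the mean at $x$, in a specified direction, has probability at most $\exp(-Q/(2m^2))\le e^{-n/m}$.

We bound one failure event for each line.

*The line $f$.* If it is the constant $-1$, then (a) is immediate. Otherwise its mean is below $-\theta$, so (a) fails with probability at most $e^{-n/m}$.

*An earlier line that is not aligned with $f$.* By lemma 5 its mean is at least $\theta$. It is therefore trivial except with probability $e^{-n/m}$.

*An earlier line that is aligned with $f$.* The six butterflies at $v_0$ contain $6r$ live links. Any link in another butterfly is live with probability $1/(2m)$. So the expected number of live exceptional links is at most $75\,\delta dnr+6r$. Changing one $a_v$ changes this number by at most $6r$. By (1), it exceeds its mean by $\delta nr$ with probability at most $e^{-\delta^2n/18}=e^{-n/(18m)}$. Otherwise it is at most $\omega$, since $\delta n\ge1$ and $d\ge7$, and the line is regular.

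The total probability of failure is at most $2^{n/(20m)}e^{-n/(18m)}<1$. □

## 6. The main result

It remains to show that trivial and regular lines cannot reach a contradiction. We will hold fixed the sum of the variables of each type. A regular line then depends on only a few links, and lemmas 2 and 3 apply.

**LEMMA 7**

Every $C_k$-refutation of $S$ has length greater than $2^{n/(20m)}$.

*Proof*

Suppose otherwise, and make the choices of lemma 6.

*Removing small types.* Put $\Lambda=500kd^2\omega$, and start with an empty set $R$ of live links. As long as some type has at least one but fewer than $\Lambda$ variables on the live links outside $R$, add the links carrying those variables to $R$. Each type is treated at most once. So $|R|\le dW^3\Lambda$, and (2) gives

$$|R|+3\omega<hn/3.\tag{5}$$

By lemma 3 there is a good assignment $\alpha_0$ to $R$. Give each $e\in R$ a fixed vector in $Y_{\alpha_0(e)}$.

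Call the remaining live links, and their variables, *free*. From now on a type $K$ means the set of its free variables, and we discard empty types. Thus $|K|\ge\Lambda$. We also delete the links of $R$ from each $A_g$.

Let $\Omega'$ consist of the points of $\Omega$ that have the fixed vectors on $R$ and satisfy

$$\sum_{j\in K}x_j=\lfloor|K|/2\rfloor\quad\text{for every type }K.\tag{6}$$

By subtracting integer multiples of these equations from a regular line $g$, we obtain a line $g^\circ$ that equals $g$ on $\Omega'$ and involves only the variables on $A_g$. The multiples can be taken in $[-k,k]$, so $g^\circ\in C_{2k}$.

*States.* A *state* on a set $A$ of at most $3\omega$ free links consists of a good extension $\alpha$ of $\alpha_0$ to $R\cup A$, together with vectors $y_e\in Y_{\alpha(e)}$ for $e\in A$. By lemma 3 and (5), any state can be restricted to a smaller set or extended to a larger set of at most $3\omega$ free links.

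A state fixes at most $15d\omega$ free variables. Give the other variables of each type the common value required by (6). This value differs from $1/2$ by at most

$$\frac{15d\omega+1}{2(\Lambda-15d\omega)}\le\frac1{40kd}.\tag{7}$$

We call the resulting point of $\Omega'$ the *center* of the state. In each type the unfixed variables have an integer sum, which lies between zero and their number. So the state can also be completed to a 0–1 point of $\Omega'$.

Call a regular line $g$ *safe* if $g^\circ(y)\ge0$ for every state $(\alpha,y)$ on $A_g$. We need the following observation.

> (∗) Let $g$ be safe, and let $p\in\Omega'$ agree with a state on a set $A$. If all coordinates of $p$ on $A_g\setminus A$ are within $1/(20kd)$ of $1/2$, then $g(p)\ge0$.

To see this, restrict the state to $A\cap A_g$, and then extend its good assignment $\alpha$ to $A_g$. For $e\in A_g\setminus A$, let $c$ be the coefficient vector of $g^\circ$ on $e$. Then

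$$|c(p_e-s)|\le\frac{2k\cdot5d}{20kd}=\frac12 .$$

By lemma 2 there is a $y_e\in Y_{\alpha(e)}$ with $cy_e\le cp_e$; if $c=0$, any $y_e$ will do. We obtain a state on $A_g$ with $g(p)=g^\circ(p)\ge g^\circ(y)\ge0$. This proves (∗).

*The induction.* We show that every regular line $g$ up to and including $f$ is safe. Fix a state on $A_g$. It is enough to find a point $p\in\Omega'$ that agrees with this state and has $g(p)\ge0$. Trivial lines hold everywhere on $\Omega'$, and the earlier regular lines are safe by induction. Note that $\omega\ge40kd$, since $n\ge m^2$.

(R1) The line is a clause belonging to a node $\nu$. Extend the state to the free links at $\nu$, of which there are at most six, and complete it to a 0–1 point $p\in\Omega'$. By lemma 3(c) the constraint of $\nu$ holds at $p$. So $g(p)\ge0$.

(R3) Extend the state to the sets $A_{g'}$ of the regular premises $g'$. This involves at most $3\omega$ links in all. Complete it to a 0–1 point $p\in\Omega'$. The premises hold at $p$ by (∗), and so $g(p)\ge0$.

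(R2) Let $\pi$ be the vector that justifies $g$. Among the free variables outside $A_g$, choose a maximal family of disjoint pairs, each consisting of two variables of the same type with different coefficients in $\pi$.

Suppose first that there are at least $20kd$ pairs. Start at the center of the state. In each pair, add $\epsilon$ to the variable with the larger coefficient in $\pi$, and subtract $\epsilon$ from the other. This preserves (6). As $\epsilon$ runs from $-1/(40kd)$ to $1/(40kd)$, the number $\pi p$ covers a closed interval of length at least one. Choose $\epsilon$ so that $\pi p$ is an integer.

Suppose instead that there are fewer than $20kd$ pairs. They lie on at most $40kd\le\omega$ links. Extend the state to these links, and let $p$ be its center. By maximality, $\pi$ is constant on the unfixed variables of each type. These variables have an integer sum, so $\pi p$ is again an integer.

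In either case (7) shows that all unfixed coordinates of $p$ are within $1/(20kd)$ of $1/2$. By (∗), the point $p$ satisfies every earlier line. Rule (R2) now gives $g(p)\ge0$.

This completes the induction. In particular $f$ is safe, so it is nonnegative at the center of any state on $A_f$. That contradicts lemma 6(a). □

**THEOREM 1**

There is an absolute constant $\kappa$ such that, for every $k\ge1$ and every even $n\ge(2k)^\kappa$, there is an infeasible set $S$ of clauses with the following properties.

(a) It has at most $(2k)^\kappa n$ variables and at most $(2k)^\kappa n$ clauses, each with $O(\log 2k)$ literals.

(b) It has an elementary $C_{k+1}$-refutation of length at most $(2k)^\kappa n^2$.

(c) Every $C_k$-refutation of $S$ has length at least $2^{n/(2k)^\kappa}$.

*Proof*

Take $S=S(k,n)$. Since $m\le(2k)^{O(1)}$, a large enough $\kappa$ ensures that $n\ge m^2$, that the required 3-regular graph exists, and that $20m\le(2k)^\kappa$. Part (a) was noted in section 3. Parts (b) and (c) are lemmas 4 and 7. □

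For fixed $k$ we have $N=\Theta(n)$, so the two lengths are $O(N^2)$ and $2^{\Omega(N)}$. At the other extreme, take $n=(2k)^{2\kappa}$. Then $k$ is $N^{\Theta(1)}$, the short refutation has polynomial length, and every $C_k$-refutation has length at least $2^{N^{1/3}}$.

## 7. Extended clauses and syntactic proofs

The case $k=1$ compares the coefficient ranges in the last two sections of [16].

**COROLLARY 1**

There are infeasible sets of $O(N)$ clauses of bounded width, in $N$ variables, that have elementary refutations of length $O(N^2)$ with coefficients in $\{0,\pm1,\pm2\}$. Every refutation of these sets by extended clauses, using rules (R1)–(R3), has length $2^{\Omega(N)}$.

Thus a method that derives only cardinality constraints by these rules needs exponential time on these sets, even if it may take all split cuts of its linear relaxation that have this form.

In the syntactic form of the cutting plane system [8], linear combination and division are separate steps. A coefficient bound then also applies to the line that is about to be divided. Both steps are instances of (R2), so our lower bound is unaffected.

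The upper bound needs a little more room. In lemma 4 we divide only by 2 and by $W$. The lines before division, and the partial sums that produce them, have coefficients at most $W(k+1)$ in absolute value. This gives the following.

**COROLLARY 2**

The sets in theorem 1 have syntactic cutting plane refutations of length polynomial in $n$ and $k$ with coefficients bounded by $(k+1)(2k+1)$. Syntactic refutations with coefficients bounded by $k$ have length at least $2^{n/(2k)^\kappa}$. In particular, no syntactic system with a constant coefficient bound polynomially simulates the system with polynomially bounded coefficients.

## 8. Parity constraints

A *Tseitin formula* on a multigraph has one variable for each edge and a 0–1 charge for each vertex, the total charge being odd. Its clauses say that the sum of the variables at each vertex is congruent to the charge modulo 2.

**COROLLARY 3**

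For every $k\ge1$ and every even $n\ge(2k)^\kappa$, there is a Tseitin formula on a multigraph of degree at most 420, with at most $(2k)^\kappa n$ edges, all of whose $C_k$-refutations have length at least $2^{n/(2k)^\kappa}$.

*Proof*

Take the nodes of the network as vertices. Every cell has seven variables of odd weight, and we let each of them be an edge between the endpoints of its link. A node meets at most 60 cells, so the degree is at most 420.

Give $\nu$ the charge $b_\nu+t\,n_\nu$ modulo 2, where $n_\nu$ is the number of cells at $\nu$. The total charge is $1+2tQ$ modulo 2, which is odd. The parity condition at $\nu$ is the equation $E_\nu=0$ reduced modulo 2, so its clauses belong to $S$. A $C_k$-refutation of the Tseitin formula is therefore a $C_k$-refutation of $S$, and theorem 1 applies. □

The same formulas have cutting plane refutations of quasipolynomial length [9,12]. Taking $n=(2k)^{2\kappa}$ in corollary 3 shows that, for these multigraphs, any refutation of that length must contain a coefficient as large as a fixed positive power of the number of edges.
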